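# SHARP HIGH PROBABILITY GRADIENT BOUNDS FOR CONSTANT-STEP SGD ON SMOOTH CONVEX PROBLEMS WITH BOUNDED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A smooth convex function need not be Lipschitz. Still, for small learning rates, its gradient is known to be $\mathcal O(\sqrt{\log(T/\delta)})$ on the convex hull of $T$ iterates of stochastic gradient descent (SGD), with probability $1-\delta$. We determine how far this can be improved.

Let the objective be convex and $L$-smooth, the learning rate a constant $\eta\le 1/L$, and the noise unbiased and bounded by $M$. Put $\Lambda=\min\{T,\log(T/\delta)\}$. For unconstrained problems, with probability $1-\delta$, the squared gradient norm at every iterate exceeds its initial value by at most $\frac{M^2}{2}\log(1+C\eta L\Lambda)$. An example of dimension at most $\Lambda$ attains this bound, with the same factor $\frac12$ and a smaller absolute constant in place of $C$. On the convex hull of the iterates, the worst-case contribution of the noise is instead $\Theta(M^2\eta L\Lambda)$, already in the plane. Both lower bounds start at a minimizer and hold for $\delta\le1/2$ and $\eta L\ge T^{-2/3}$.

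We also obtain a law of the iterated logarithm for unconstrained SGD: $\limsup_t\|\nabla f(x^{(t)})\|/\sqrt{\log\log t}\le M/\sqrt2$ almost surely. Equality holds for an infinite-dimensional problem with i.i.d. noise.

## 1 INTRODUCTION

Many analyses of SGD assume that the objective is Lipschitz continuous. In an unbounded domain this excludes even least squares. The paper *High probability error bounds of SGD in unbounded domain* (Anonymous, n.d.) offers a remedy. Its Corollary 6.4 bounds the gradient of a smooth convex function on the convex hull of the iterates. Its Remark 6.1 concludes that smoothness can replace Lipschitz continuity at the price of a term $\sqrt{\log(T/\delta)}$.

We ask what the true price is. The answer depends on where the gradient bound is needed. An argument about clipping needs it only at the iterates, whereas an argument about averages may need it on their convex hull. The two prices turn out to be exponentially different.

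All our results concern convex $L$-smooth objectives, a constant learning rate $\eta\le1/L$, and unbiased noise of norm at most $M$. The finite-horizon lower bounds also assume $\delta\le1/2$ and $\eta L\ge T^{-2/3}$. With $\Lambda=\min\{T,\log(T/\delta)\}$, our contributions are the following.

- **At the iterates** of unconstrained SGD, the worst-case increase of the squared gradient norm at confidence $1-\delta$ is $\frac{M^2}{2}\log(1+\Theta(\eta L\Lambda))$ (Theorems 5.3 and 5.5). For $\eta=\Theta(1/L)$ this is doubly logarithmic in $T/\delta$, until it saturates at $\Lambda=T$. The upper bound is dimension-free and does not require a minimizer. The example has dimension at most $\Lambda$.
- **On the convex hull**, the worst case from a minimizer is $\Theta(M^2\eta L\Lambda)$ (Theorems 6.1 and 6.3). In our planar example, every iterate has gradient norm at most $2M$, and the large gradient occurs midway between two iterates.
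- **Over an infinite horizon**, the gradients of unconstrained SGD obey a law of the iterated logarithm, whose best constant in Hilbert space is $M/\sqrt2$ (Theorem 7.1). We also show that the doubly logarithmic bound fails under projection, even onto a compact set (Theorem 7.2).

The main step is to show that, with high probability, every iterate of SGD is also the endpoint of gradient descent with artificial errors of total squared norm $\mathcal O(M^2\Lambda)$. The actual noise may have total squared norm of order $M^2T$. Both upper bounds follow by applying deterministic inequalities to the artificial run.

## 2 RELATED WORK

The closest result is Corollary 6.4 of Anonymous (n.d.), restated as eq. (2) below. Other high probability analyses without a bounded domain control distances or function values (Liu et al., 2023; Attia & Koren, 2023; Liu & Zhou, 2024). Li et al. (2023) bound gradients along the trajectory in order to handle generalized smoothness, and for SGD they do so through function values. Grimmer & Shen (2026) found the exact worst-case expected function value of the last iterate. Their example shows that neither distances nor function values can give our bound; see Section 4.

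A second line of work bounds the expected gradient norm at one output point (Allen-Zhu, 2018; Foster et al., 2019; Schliserman & Koren, 2026; Tamizholi et al., 2026). We study the tail of the maximum over the whole run. For linear evolution equations, it is classical that bounded deterministic forcing need not give a bounded velocity (Baillon, 1980). To our knowledge, the doubly logarithmic bound for SGD, its sharp constant, and the separation from the convex hull are new.

We borrow several ideas. Steering one process onto another by a deadline is used for Harnack inequalities (Arnaudon et al., 2006; Altschuler & Chewi, 2023) and for privacy amplification (Feldman et al., 2018). In our version the steered process has no noise of its own. We control the steering cost by a self-bounding martingale argument, as in Harvey et al. (2019) and Anonymous (n.d.). Lemma 5.1 transfers the moving reference point of last-iterate analyses (Shamir & Zhang, 2013; Zamani & Glineur, 2025) to the space of gradients. Huber functions are standard worst cases (Drori & Teboulle, 2014), and Grimmer & Shen (2026) use sums of them, with different slopes and noise. Our planar example is a convex variant of the valley of Rosenbrock (1960). The examples exploit runs of logarithmic length in random signs (Erdős & Rényi, 1970).

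**Notations** We write $[n]=\{1,\dots,n\}$ and $r_+=\max\{r,0\}$. Logarithms are natural. The letters $c,C$ denote positive absolute constants, which we do not optimize. For $\lambda,a>0$, the Huber function is

$$h_{\lambda,a}(r)=\max_{|s|\le a}\Big\{sr-\frac{s^2}{2\lambda}\Big\}.\tag{1}$$

Its derivative is $\lambda r$ clipped to $[-a,a]$.

## 3 PRELIMINARIES

Let $\mathcal H$ be $\mathbb R^d$ or a separable real Hilbert space. The problem is

$$\min_{x\in\mathcal X}f(x),\tag{P}$$

where $f:\mathcal H\to\mathbb R$ is convex and $L$-smooth, and $\mathcal X\subseteq\mathcal H$ is closed and convex. We call (P) unconstrained if $\mathcal X=\mathcal H$. When a minimizer exists, we denote it by $x^*$ and put $f^*=f(x^*)$.

---

**Algorithm 1** SGD with a constant learning rate

**Input:** horizon $T\ge2$, deterministic $x^{(1)}\in\mathcal X$, learning rate $\eta\in(0,1/L]$.

**for** $t=1,\dots,T-1$ **do** $\quad x^{(t+1)}=\Pi_{\mathcal X}\big(x^{(t)}-\eta(\nabla f(x^{(t)})+\xi^{(t)})\big)$

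---

**Assumption 3.1** (Noise). *For all $t$, almost surely, $\mathbb E[\xi^{(t)}\mid\xi^{(1)},\dots,\xi^{(t-1)}]=0$ and $\|\xi^{(t)}\|\le M$.*

Anonymous (n.d.) conditions on the past iterates instead. The two conditions are equivalent for unconstrained problems. Under projection ours is slightly stronger.

For $\delta\in(0,1)$, define

$$\beta=\eta L\in(0,1],\qquad\Lambda=\min\{T,\log(T/\delta)\}.$$

The two quantities of interest are

$$G_{\rm it}=\max_{t\in[T]}\|\nabla f(x^{(t)})\|,\qquad G_{\rm hull}=\max_{x\in\operatorname{conv}\{x^{(1)},\dots,x^{(T)}\}}\|\nabla f(x)\|.$$

The next assumption is used only for lower bounds.

**Assumption 3.2** (Parameter range). *$\delta\le1/2$ and $\beta\ge T^{-2/3}$.*

For large $T$, it covers both a fixed learning rate and $\eta\propto1/\sqrt T$.

Replacing $f$ by $y\mapsto f(\eta My)/(\eta M^2)$ and $\mathcal X$ by $\mathcal X/(\eta M)$ divides gradients and noise by $M$. It gives an equivalent run with $\eta=M=1$ and $L=\beta$. We call these *normalized units*, and use them in all constructions and proofs.

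We need only one concentration inequality.

**Lemma 3.3.** *Let $d_1,\dots,d_n$ be martingale differences with $|d_s|\le r_s$, where $r_s$ is predictable. For each $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sum_s d_s\le\frac\lambda2\sum_s r_s^2+\frac{\log(1/\delta)}{\lambda}.$$

Indeed, Hoeffding's lemma gives $\mathbb E\exp(\lambda\sum d_s-\frac{\lambda^2}{2}\sum r_s^2)\le1$, and Markov's inequality applies.

## 4 CLASSIC GRADIENT BOUNDS

For $\eta\le\min\{1/(2L),1/(M\sqrt T),1/\sqrt T\}$, Anonymous (n.d., Corollary 6.4) gives, with probability at least $1-\delta$,

$$G_{\rm hull}\le\|\nabla f(x^*)\|+L\|x^{(1)}-x^*\|+L\sqrt{4\|\nabla f(x^*)\|^2+2M^2}+4L\sqrt{2\log(T/\delta)}.\tag{2}$$

In the unconstrained case, bounds of this kind come from

$$\|\nabla f(x)\|^2\le2L(f(x)-f^*)\le L^2\|x-x^*\|^2.\tag{3}$$

There are two obstacles to obtaining a doubly logarithmic bound from eq. (3).

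- The function value can really grow logarithmically. Grimmer & Shen (2026, Section 3) give an unconstrained instance satisfying Assumption 3.1 on which, for every realization of the noise,
$$2L(f(x^{(T)})-f^*)\ge M^2\sum_{k=0}^{T-2}\frac{\beta^2}{1+2\beta k}\ge\frac{\beta M^2}{2}\log\big(1+2\beta(T-1)\big).$$
- Both upper bounds in eq. (3) are convex in $x$. Whatever they give at the iterates, they also give on the convex hull, where the logarithm is necessary (Theorem 6.3).

**Remark 4.1.** A doubly logarithmic bound cannot extend to Gaussian noise. For $f(x)=Lx^2/2$ on $\mathbb R$ we have $\beta\xi^{(t)}=(1-\beta)f'(x^{(t)})-f'(x^{(t+1)})$. Hence $G_{\rm it}\ge\frac\beta2\max_{t<T}|\xi^{(t)}|$, which is of order $\sqrt{\log T}$ for fixed $\beta$ and i.i.d. Gaussian noise.

## 5 SHARP HIGH PROBABILITY GRADIENT BOUND AT THE ITERATES

We prove the upper bound in two steps and then construct the matching example. The proofs are in Appendix B.

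A *run with errors* $\zeta^{(1)},\dots,\zeta^{(t-1)}$ is the sequence obtained from Algorithm 1, started at $x^{(1)}$, when these vectors replace the noise. They need not be unbiased or bounded by $M$.

**Lemma 5.1.** *Suppose that (P) is unconstrained. If a run with errors $\zeta^{(1)},\dots,\zeta^{(t-1)}$ ends at $z$, then*

$$\|\nabla f(z)\|^2\le\|\nabla f(x^{(1)})\|^2+\sum_{k=0}^{t-2}\frac{\beta\,\|\zeta^{(t-1-k)}\|^2}{1+2\beta k}.$$

Applied to the actual noise, Lemma 5.1 gives only $\mathcal O(M^2\log T)$. But its left-hand side depends on the endpoint alone, so we may choose any run that ends there. The next proposition supplies one with much smaller errors.

**Proposition 5.2.** *Suppose that Assumption 3.1 holds, with any closed convex $\mathcal X$. With probability at least $1-\delta$, for every $t\in[T]$ there is a run with errors $\zeta^{(1)},\dots,\zeta^{(t-1)}$ that ends at $x^{(t)}$ and satisfies*

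$$\sum_{s<t}\|\zeta^{(s)}\|^2\le24M^2\Lambda.$$

We keep the actual noise for the last $\Theta(\Lambda)$ steps and use Proposition 5.2 for all earlier steps. This cuts the harmonic sum in Lemma 5.1 from $T$ terms to $\Theta(\Lambda)$ terms.

**Theorem 5.3.** *Suppose that $f$ is convex and $L$-smooth, (P) is unconstrained, $\eta\le1/L$, and Assumption 3.1 holds. With probability at least $1-\delta$,*

$$G_{\rm it}^2-\|\nabla f(x^{(1)})\|^2\le M^2\min\Big\{24\beta\Lambda,\ 2+\frac12\log(1+24\beta\Lambda)\Big\}\le\frac{M^2}{2}\log(1+C\beta\Lambda).$$

For the lower bound, we use normalized units and the function

$$F(x)=\sum_i h_{\beta,a_i}(x_i),\qquad a_i=\frac1{\sqrt{2i}},\tag{4}$$

on $\mathbb R^n$ or on $\ell^2$. It is convex and $\beta$-smooth, and it is minimized at the origin.

The noise will move coordinate $i$ along a parabola that leaves zero $i$ steps before a deadline and returns at the deadline. Shortly before the deadline, most coordinates are on the linear parts of their Huber functions. Their squared slopes then add up to a harmonic sum. Call $x$ *$n$-ready* if $\beta|x_i|\le e^{-\beta n}a_i$ for all $i\in[n]$.

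**Proposition 5.4.** *Let $n\ge7/\beta$ be an integer. There is a list $\mathcal W_n$ of at most $n$ vectors in the unit ball, supported on the first $n$ coordinates, with the following property. From any $n$-ready point, unconstrained steps on $F$ with these errors end at a point $x$ with*

$$\|\nabla F(x)\|^2\ge\frac12\log\frac{\beta n}{7}.$$

Multiplying the vectors by independent random signs makes them unbiased. The list is then followed with probability at least $2^{-n}$, and repeated attempts allow $n=\Theta(\Lambda)$.

**Theorem 5.5.** *For all $L,M>0$, $\eta\le1/L$, $T\ge2$ and $\delta$ satisfying Assumption 3.2, there are a convex $L$-smooth function in dimension at most $\Lambda$ and independent noise satisfying Assumption 3.1 such that unconstrained SGD, started at a minimizer, has*

$$\Pr\Big[G_{\rm it}^2\ge\frac{M^2}{2}\log(1+c\beta\Lambda)\Big]>\delta.$$

Under Assumption 3.2, the two theorems determine the worst-case increase up to a constant factor. They also determine it up to an additive $\mathcal O(M^2)$, so the coefficient $\frac12$ is exact.

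**Remark 5.1.** For fixed $L,M,\delta$ and $\eta\propto1/\sqrt T$, the worst-case increase is $\Theta(\log T/\sqrt T)$. It tends to zero, while the right-hand side of eq. (2) grows. The doubly logarithmic regime begins when $\beta\Lambda$ is large, for example with a fixed learning rate and a long run.

## 6 SHARP HIGH PROBABILITY GRADIENT BOUND ON THE CONVEX HULL

Proposition 5.2 also controls function values, and hence the convex hull. The proofs are in Appendix C.

**Theorem 6.1.** *Suppose that $f$ is convex and $L$-smooth, (P) has a minimizer, $\eta\le1/L$, and Assumption 3.1 holds. With probability at least $1-\delta$,*

$$G_{\rm hull}\le\|\nabla f(x^*)\|+\sqrt{2L(f(x^{(1)})-f^*)+24M^2\beta\Lambda}.$$

For a quadratic the gradient norm is convex, so $G_{\rm hull}=G_{\rm it}$. To separate the two we use a curved valley. The iterates follow its floor, while a chord between two of them cuts into its wall.

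In normalized units, let $n$ be an integer with $\beta n\ge2^{14}$, and define on $\mathbb R^2$

$$A=\frac{\sqrt{\beta n}}{16},\qquad q=h_{1/(An),\,2/A},\qquad f(u,v)=\frac{u^2}{2n}+h_{\beta/4,\,A}\big(v-q(u)\big).\tag{5}$$

The floor is the set $\mathcal V=\{(u,v):|u|\le5n/4,\ |v-q(u)|\le4/\beta\}$.

**Proposition 6.2.** *The function in eq. (5) has the following properties.*

1. *It is convex and $\beta$-smooth, and the origin is its unique minimizer.*
2. *A step with noise $\pm(1,0)$ maps $\mathcal V$ into itself, and $\|\nabla f\|\le2$ on $\mathcal V$.*
3. *From any point of $\mathcal V$, $3n$ consecutive steps with noise $-(1,0)$ end with $u\ge n/2$.*
4. *If $x=(u,v)\in\mathcal V$ and $u\ge n/2$, then $\|\nabla f(x/2)\|^2\ge\beta n/256$.*

**Theorem 6.3.** *For all parameters as in Theorem 5.5, there are a convex $L$-smooth function in dimension at most two and i.i.d. noise satisfying Assumption 3.1 such that unconstrained SGD, started at the minimizer, has*

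$$G_{\rm it}\le2M\ \text{ surely}\qquad\text{and}\qquad\Pr\big[G_{\rm hull}^2\ge cM^2\beta\Lambda\big]>\delta.$$

Thus a factor $\sqrt{\log(T/\delta)}$, as in eq. (2), is necessary on the hull until it saturates at $\sqrt T$. Its correct coefficient is of order $M\sqrt{\eta L}$.

**Remark 6.1.** Unlike at the iterates, the initial term in Theorem 6.1 cannot be replaced by a function of the initial gradient. Run eq. (5) without noise from $x^{(1)}=(n,q(n))$. Then $\|\nabla f(x^{(1)})\|=1$ and $f(x^{(1)})=n/2$. Gradient descent converges to the origin, so $(x^{(1)}+x^{(T)})/2\to x^{(1)}/2$. Property 4 gives

$$\liminf_{T\to\infty}G_{\rm hull}^2\ge\frac{\beta n}{256}=\frac{L(f(x^{(1)})-f^*)}{128}.$$

## 7 EXTENSIONS

The proofs for this section are in Appendix D.

### 7.1 A law of the iterated logarithm

The example in Theorem 5.5 depends on the horizon, and its noise is not identically distributed. In Hilbert space, one function and one noise distribution suffice for the entire infinite run.

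**Theorem 7.1.** *Suppose that $f$ is convex and $L$-smooth, (P) is unconstrained, $\eta\le1/L$ is fixed, and Assumption 3.1 holds. Then*

$$\limsup_{t\to\infty}\frac{\|\nabla f(x^{(t)})\|}{\sqrt{\log\log t}}\le\frac M{\sqrt2}\qquad\text{almost surely.}\tag{6}$$

*Conversely, let $L,M>0$, $\eta\in(0,1/L]$ and $\rho\in(0,1/2]$. There is such a problem on $\ell^2$, started at its minimizer, with i.i.d. symmetric noise and $\mathbb E\|\xi^{(t)}\|^2\le\rho M^2$, for which equality holds almost surely.*

The constant in the classical law of the iterated logarithm is determined by the variance. Here the best constant depends only on the almost sure bound $M$. Reducing $L$, $\eta$ or the variance does not lower it.

**Remark 7.1.** Least squares is not the worst case. For convex quadratics, eq. (6) holds with $M/2$ in place of $M/\sqrt2$.

### 7.2 Projected SGD

Theorem 5.3 does not extend to constrained problems, even if the constraint set is compact and contains an unconstrained minimizer.

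**Theorem 7.2.** *For all parameters as in Theorem 5.5, there are a convex $L$-smooth quadratic in dimension at most two, a compact segment $\mathcal X$, a starting point with $\nabla f(x^{(1)})=0$, and i.i.d. noise satisfying Assumption 3.1 such that*

$$\Pr\big[G_{\rm it}^2\ge cM^2\beta\Lambda\big]>\delta.$$

For projected SGD, the noise term of Theorem 6.1 is therefore sharp already at the iterates.

## 8 CONCLUSION

We determined the price of replacing Lipschitz continuity by smoothness for constant-step SGD on convex problems with bounded noise. In the range of Assumption 3.2, the worst-case contribution of the noise to the squared gradient is $\Theta(M^2\beta\Lambda)$ on the convex hull or under projection. At the iterates of unconstrained SGD it is $\frac{M^2}{2}\log(1+\Theta(\beta\Lambda))$, where the worst case is over all dimensions.

We have not treated varying learning rates or momentum. Proposition 5.2 uses only that the noiseless update is nonexpansive, so it may be useful for other stochastic fixed-point methods.

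## REFERENCES

Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In *NeurIPS*, 2018.

J. M. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv preprint, 2023.

Anonymous. High probability error bounds of SGD in unbounded domain. Manuscript under double-blind review, n.d.

M. Arnaudon, A. Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 130, 2006.

A. Attia and T. Koren. SGD with AdaGrad stepsizes: Full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance. arXiv:2302.08783, 2023.

J.-B. Baillon. Caractère borné de certains générateurs de semi-groupes linéaires dans les espaces de Banach. *C. R. Acad. Sci. Paris*, 290, 1980.

H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, second edition, 2017.

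Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 145:451–482, 2014.

P. Erdős and A. Rényi. On a new law of large numbers. *J. Analyse Math.*, 23, 1970.

V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. In *FOCS*, 2018.

D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. In *COLT*, 2019.

B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. In *COLT*, 2019.

H. Li, J. Qian, Y. Tian, A. Rakhlin, and A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. In *NeurIPS*, 2023.

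Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, and H. L. Nguyen. High probability convergence of stochastic gradient methods. In *ICML*, 2023.

Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. In *ICLR*, 2024.

H. H. Rosenbrock. An automatic method for finding the greatest or least value of a function. *The Computer Journal*, 3, 1960.

M. Schliserman and T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.

O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *ICML*, 2013.

R. Tamizholi, S. Chandak, and R. Singh. Optimal last-iterate bounds for nonexpansive stochastic approximation. arXiv:2611.13846, 2026.

M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. *SIAM J. Optim.*, 35(3):2182–2201, 2025.

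# APPENDIX

Throughout the appendix, $\eta=M=1$ and $L=\beta\le1$.

## A FACTS AND LEMMAS

**Fact A.1** (see Bauschke & Combettes, 2017, Theorem 18.15). *Let $f:\mathcal H\to\mathbb R$ be convex and $\beta$-smooth. Its conjugate $f^c(p)=\sup_x\{\langle p,x\rangle-f(x)\}$ is $(1/\beta)$-strongly convex, and*

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\frac1{2\beta}\|\nabla f(x)-\nabla f(y)\|^2\qquad\forall x,y.\tag{7}$$

*In particular, $x\mapsto x-\nabla f(x)$ is nonexpansive when $\beta\le1$.*

**Fact A.2.** *Let $Z$ be a linear combination of independent uniform signs, with variance $\sigma^2>0$. Then $\Pr[Z\ge\sigma/2]=\Pr[Z\le-\sigma/2]\ge3/32>1/11$.*

This is the Paley–Zygmund inequality for $Z^2$, together with $\mathbb EZ^4\le3\sigma^4$ and symmetry.

**Lemma A.3.** *Divide the steps into consecutive periods of length $N$. Suppose that each period begins with a trial lasting at most $\min\{N,T-1\}$ steps. Suppose that each trial succeeds with conditional probability at least $\pi$, given the earlier periods. If $\delta\le1/2$ and $4N/\pi\le T/\delta$, then some trial succeeds within the first $T-1$ steps with probability greater than $\delta$.*

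*Proof.* The number of completed trials is $J\ge\max\{1,\lceil T/N\rceil-1\}\ge T/(2N)$, so $J\pi\ge2\delta$. The probability of a success is at least $1-(1-\pi)^J\ge1-e^{-2\delta}>\delta$. □

## B PROOFS FOR SECTION 5

### Proof of Lemma 5.1

The case $t=1$ is trivial. Put $\kappa=1/\beta-1\ge0$ and

$$B(x,p)=f(x)+f^c(p)-\langle p,x\rangle-\tfrac12\|\nabla f(x)-p\|^2.$$

The sum of the first three terms is nonnegative and $(1/\beta)$-strongly convex in $p$, and it vanishes at $p=\nabla f(x)$. Hence $B(x,\cdot)$ is $\kappa$-strongly convex, vanishes at $\nabla f(x)$, and satisfies

$$B(x,p)\ge\tfrac\kappa2\|\nabla f(x)-p\|^2.\tag{8}$$

Let $z_1,\dots,z_t$ be the run, and put $g_s=\nabla f(z_s)$ and $\tau_s=t-s$. Define

$$p_1=g_1,\qquad p_{s+1}=p_s+\frac{g_{s+1}-p_s}{\tau_s}\quad(s<t).$$

Each $p_s$ is a convex combination of gradients, so $f^c(p_s)$ is finite. Also $p_t=g_t$. Set

$$V_s=\|p_s\|^2+\frac2{\tau_s}B(z_s,p_s)\quad(s<t),\qquad V_t=\|p_t\|^2.$$

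Then $V_1=\|g_1\|^2$ and $V_t=\|g_t\|^2$.

Fix $s<t$. Write $\tau=\tau_s$, $\zeta=\zeta^{(s)}$, $u=g_{s+1}-p_s$ and $w=g_{s+1}-g_s$. By eq. (7) and $\beta\le1$,

$$f(z_{s+1})-f(z_s)\le\langle g_{s+1},z_{s+1}-z_s\rangle-\tfrac12\|w\|^2.$$

Since $z_{s+1}-z_s=-(g_s+\zeta)$, it follows that

$$\begin{aligned}
B(z_{s+1},p_s)-B(z_s,p_s)&\le-\langle u,g_s+\zeta\rangle-\tfrac12\|w\|^2-\tfrac12\|u\|^2+\tfrac12\|u-w\|^2\\
&=-\langle u,g_{s+1}+\zeta\rangle\\
&=-\langle u,p_s\rangle-\|u\|^2-\langle u,\zeta\rangle.
\end{aligned}\tag{9}$$

Next,

$$V_{s+1}\le\|p_{s+1}\|^2+\frac2\tau B(z_{s+1},p_s)-\frac\kappa{\tau^2}\|u\|^2.\tag{10}$$

For $\tau=1$ this follows from eq. (8). For $\tau\ge2$ it follows from strong convexity, which gives

$$B(z_{s+1},p_{s+1})\le\frac{\tau-1}{\tau}B(z_{s+1},p_s)-\frac{\kappa(\tau-1)}{2\tau^2}\|u\|^2.$$

Insert eq. (9) into eq. (10) and expand $\|p_{s+1}\|^2=\|p_s+u/\tau\|^2$. The terms in $\langle u,p_s\rangle$ cancel, leaving

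$$V_{s+1}-V_s\le-\frac{2\tau-1+\kappa}{\tau^2}\|u\|^2-\frac2\tau\langle u,\zeta\rangle\le\frac{\|\zeta\|^2}{2\tau-1+\kappa}=\frac{\beta\|\zeta\|^2}{1+2\beta(\tau-1)}.$$

Summing over $s<t$ proves the lemma. □

### Proof of Proposition 5.2

The actual noise has total squared norm at most $T$. It therefore suffices to prove the bound $24\log(T/\delta)$.

The map $\Psi(y)=\Pi_{\mathcal X}y-\nabla f(\Pi_{\mathcal X}y)$ is nonexpansive. Let $y_1=x^{(1)}$ and $y_{s+1}=\Psi(y_s)-\xi^{(s)}$, so that $x^{(s)}=\Pi_{\mathcal X}y_s$.

Fix $2\le t\le T$ and put $\tau_s=t-s$. Starting from $z_1=y_1$, define for $s<t$

$$U_s=\Psi(y_s)-\Psi(z_s),\qquad W_s=U_s-\xi^{(s)},\qquad\zeta^{(s)}=-\frac{W_s}{\tau_s},\qquad z_{s+1}=\Psi(z_s)-\zeta^{(s)}.$$

Then $y_{s+1}-z_{s+1}=(1-1/\tau_s)W_s$, and in particular $z_t=y_t$. Thus $(\Pi_{\mathcal X}z_s)_{s\le t}$ is a run with errors $\zeta^{(s)}$ that ends at $x^{(t)}$.

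Put $\Phi_s=\|y_s-z_s\|^2/\tau_s$ for $s<t$, and $\Phi_t=0$. For every $s<t$ we have $\Phi_{s+1}=(\tau_s-1)\|W_s\|^2/\tau_s^2$. The vector $b_s=U_s/\tau_s$ is determined by the noise before step $s$. Since $\|U_s\|\le\|y_s-z_s\|$,

$$\Phi_{s+1}+\|\zeta^{(s)}\|^2=\frac{\|W_s\|^2}{\tau_s}\le\Phi_s-2\langle b_s,\xi^{(s)}\rangle+\frac1{\tau_s}.$$

Let $E=\sum_{s<t}\|\zeta^{(s)}\|^2$. Summing and using $\Phi_1=0$ gives

$$E\le1+\log T-2\sum_{s<t}\langle b_s,\xi^{(s)}\rangle.\tag{11}$$

The variance of this martingale is controlled by $E$ itself. Indeed, $b_s=\xi^{(s)}/\tau_s-\zeta^{(s)}$, so $\sum_s\|b_s\|^2\le2E+4$. Apply Lemma 3.3 with $r_s=2\|b_s\|$ and $\lambda=1/8$. With probability at least $1-\delta/T$,

$$-2\sum_{s<t}\langle b_s,\xi^{(s)}\rangle\le\frac14\sum_{s<t}\|b_s\|^2+8\log\frac T\delta\le\frac E2+1+8\log\frac T\delta.$$

Combining this with eq. (11) and $\log(T/\delta)\ge\log2>2/3$ yields

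$$E\le4+2\log T+16\log(T/\delta)\le24\log(T/\delta).$$

A union bound over $t$ completes the proof. □

### Proof of Theorem 5.3

Work on the event of Proposition 5.2. Fix $t\in[T]$ and an integer $n\ge0$, and put $t'=\max\{1,t-n\}$. Reach $x^{(t')}$ by the run from that proposition, and continue to $x^{(t)}$ with the actual noise. In Lemma 5.1 the artificial errors have indices $k\ge n$, and the actual ones have $k<n$. Therefore

$$\|\nabla f(x^{(t)})\|^2-\|\nabla f(x^{(1)})\|^2\le\sum_{k=0}^{n-1}\frac\beta{1+2\beta k}+\frac{24\beta\Lambda}{1+2\beta n}.\tag{12}$$

The choice $n=0$ gives $24\beta\Lambda$. For $n=\lceil12\Lambda\rceil$, the last term is at most $1$, and the sum is at most

$$\beta+\tfrac12\log\big(1+2\beta(n-1)\big)\le1+\tfrac12\log(1+24\beta\Lambda).$$

This proves the first inequality. For the second, put $y=24\beta\Lambda$. If $y\le1$, then $e^{2y}\le1+7y$. If $y\ge1$, then $e^4(1+y)\le110y$. In both cases the minimum is at most $\frac12\log(1+110y)$. □

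### Proof of Proposition 5.4

Let $m=\lceil2/\beta\rceil\le3/\beta$, so that $2m\le n$. For integers $\tau\in[m,n]$, define $z(\tau)$ by

$$z_i(\tau)=a_i\,\tau\,(1-\tau/i)_+\quad(i\le n),\qquad z_i(\tau)=0\quad(i>n).$$

Then $z(n)=0$. Let $\mathcal W_n$ consist of the vectors

$$w(\tau)=z(\tau)-\nabla F(z(\tau))-z(\tau-1),\qquad\tau=n,n-1,\dots,m+1.$$

These errors lead from the origin to $z(m)$.

*The vectors lie in the unit ball.* We have $w_i(\tau)=0$ for $i<\tau$ and for $i>n$. For $\tau\le i\le n$,

$$-w_i(\tau)=a_i\frac{2\tau-1}{i}-\big[a_i-\partial_iF(z(\tau))\big].$$

The bracket lies in $[0,a_i]$. If $i\le2\tau-1$, the first term is at least $a_i$. If $i\ge2\tau$, then $\beta z_i(\tau)\ge\beta\tau a_i/2\ge a_i$, so the bracket vanishes. In both cases $|w_i(\tau)|\le a_i(2\tau-1)/i$. By convexity of $s\mapsto s^{-3}$,

$$\|w(\tau)\|^2\le\frac{(2\tau-1)^2}{2}\sum_{i\ge\tau}\frac1{i^3}\le\frac{(2\tau-1)^2}{2}\int_{\tau-1/2}^\infty\frac{ds}{s^3}=1.$$

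*The final gradient is large.* For $2m\le i\le n$ we have $\beta z_i(m)\ge a_i$. The update acts separately and nonexpansively on each coordinate. From an $n$-ready point, the endpoint $x$ therefore satisfies $\beta x_i\ge(1-e^{-y})a_i$ for these $i$, where $y=\beta n\ge7$. Hence

$$\|\nabla F(x)\|^2\ge(1-e^{-y})^2\sum_{i=2m}^n\frac1{2i}\ge\Big(\frac12-e^{-y}\Big)\log\frac y6\ge\frac12\log\frac y7.$$

The last step uses $e^{-y}\log(y/6)\le ye^{-y}/6<\frac12\log(7/6)$. □

### Two auxiliary lemmas

**Lemma B.1.** *Suppose that $|x_i|\le Ra_i$ for all $i\in[n]$, where $R$ is an integer. After $R+n$ or more noiseless steps on $F$, the point is $n$-ready.*

*Proof.* A noiseless step decreases $|x_i|$ by $\min\{\beta|x_i|,a_i\}$. After $R$ steps we therefore have $\beta|x_i|\le a_i$. Each further step multiplies $x_i$ by $1-\beta\le e^{-\beta}$. □

The next lemma covers bounded $\beta\Lambda$ for all three finite-horizon lower bounds.

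**Lemma B.2.** *Suppose that Assumption 3.2 holds and $\beta\Lambda\le10^6$. Let $k=\lceil1/\beta\rceil$ and $f(x)=x^2/(4k)$ on $\mathbb R$. Start at $0$ and use i.i.d. uniform signs as noise. Then $f$ is $\beta$-smooth, and surely $|x^{(t)}|\le2k$ and $G_{\rm it}\le1$. Moreover, $\Pr[G_{\rm it}^2\ge c\beta\Lambda]>\delta$.*

*Proof.* Smoothness holds because $1/(2k)\le\beta$. The sure bounds follow by induction from $x^{(t+1)}=(1-\frac1{2k})x^{(t)}-\xi^{(t)}$. Note that $k\le2/\beta$.

If $T<e^{20}$, then surely $f'(x^{(2)})^2\ge\beta^2/16\ge\beta\Lambda T^{-5/3}/16\ge c\beta\Lambda$.

Otherwise $\Lambda\ge20$. Put $j=\min\{k,\lfloor\Lambda/20\rfloor\}\ge1$. Over a period of $k$ steps, the iterate is multiplied by a positive number, and a sum of $k$ independent signs with weights in $[1/2,1]$ is added. Divide these terms into $j$ groups, each of size at least $k/(2j)$. Each group has variance at least $k/(8j)$.

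By Fact A.2, with conditional probability at least $11^{-j}$, every group sum has modulus at least $\frac12\sqrt{k/(8j)}$ and has the sign of the period's starting point (positive if that point is zero). The period then ends with $|x|\ge\sqrt{kj/32}$, so

$$f'(x)^2\ge\frac j{128k}\ge\frac{\beta j}{256}\ge\frac{\min\{1,\beta\Lambda/40\}}{256}\ge c\beta\Lambda.$$

Lemma A.3 applies, because $k\le2T^{2/3}\le T-1$ and

$$4k\cdot11^j\le8T^{2/3}(T/\delta)^{0.12}\le8(T/\delta)^{0.8}\le T/\delta.\qquad\square$$

When $\beta\Lambda>10^6$, we will always take $n=\lfloor\Lambda/20\rfloor$. This choice satisfies

$$\beta n\ge\beta\Lambda/40\ge2^{14},\qquad3n\le T-1,\qquad e^{20n}\le T/\delta.\tag{13}$$

### Proof of Theorem 5.5

If $\beta\Lambda\le10^6$, use Lemma B.2 and the inequality $y\ge\frac12\log(1+2y)$. The dimension is $1\le\Lambda$.

Otherwise take $n$ as in eq. (13), and run SGD on $F$ in $\mathbb R^n$ from the origin. Use periods of length $N=5n^2$. In each period, the noise consists of the vectors of $\mathcal W_n$, multiplied by independent uniform signs and followed by zeros. This noise is independent and satisfies Assumption 3.1.

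Every period starts at an $n$-ready point. This is clear for the first period. At an $n$-ready point we have $|x_i|\le a_i/\beta\le n$, and each noisy step increases $|x_i|$ by at most $1$. The noisy steps therefore end with $|x_i|\le2n\le3n^2a_i$. At least $3n^2+n$ noiseless steps follow, so Lemma B.1 completes the induction.

In each period, all signs are positive with probability at least $2^{-n}$. Since $20n^22^n\le e^{20n}\le T/\delta$, Lemma A.3 and Proposition 5.4 show that, with probability greater than $\delta$,

$$G_{\rm it}^2\ge\frac12\log\frac{\beta n}7\ge\frac12\log\frac{\beta\Lambda}{280}\ge\frac12\log\Big(1+\frac{\beta\Lambda}{560}\Big).\qquad\square$$

## C PROOFS FOR SECTION 6

### Proof of Theorem 6.1

Consider a step $z^+=\Pi_{\mathcal X}(z-\nabla f(z)-\zeta)$ with $z\in\mathcal X$, and put $\Delta=z^+-z$. The projection inequality gives $\langle\nabla f(z)+\zeta,\Delta\rangle\le-\|\Delta\|^2$. By smoothness,

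$$f(z^+)-f(z)\le-\tfrac12\|\Delta\|^2-\langle\zeta,\Delta\rangle\le\tfrac12\|\zeta\|^2.$$

Sum this along the runs of Proposition 5.2. With probability at least $1-\delta$, we obtain $f(x^{(t)})\le f(x^{(1)})+12\Lambda$ for all $t\in[T]$. By convexity the same bound holds at each point $x$ of the hull. Since $\langle\nabla f(x^*),x-x^*\rangle\ge0$, eq. (7) gives

$$\|\nabla f(x)-\nabla f(x^*)\|^2\le2\beta(f(x)-f^*)\le2\beta(f(x^{(1)})-f^*)+24\beta\Lambda.\qquad\square$$

### Proof of Proposition 6.2

Write $h=h_{\beta/4,A}$ and $r=v-q(u)$. Since $A\ge8$, we have $|q'|\le1/4$. Also $q(u)=u^2/(2An)$ for $|u|\le2n$.

*Property 1.* By eq. (1),

$$f(u,v)=\max_{|s|\le A}\Big\{\frac{u^2}{2n}-sq(u)+sv-\frac{2s^2}\beta\Big\}.$$

Each function in the maximum is convex in $(u,v)$, because $sq'$ is $(1/n)$-Lipschitz. Hence $f$ is convex. Its gradient is

$$\nabla f(u,v)=(u/n,0)+h'(r)\,(-q'(u),1).\tag{14}$$

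Both the norm of $(-q'(u),1)$ and the Lipschitz constant of $r$ are at most $\sqrt{17/16}$. The Lipschitz constant of $\nabla f$ is therefore at most

$$\frac1n+\frac\beta4\cdot\frac{17}{16}+A\cdot\frac1{An}\le\beta.$$

Finally, $f\ge0$, with equality only at the origin.

*Property 2.* On $\mathcal V$ we have $h'(r)=\beta r/4\in[-1,1]$. Thus eq. (14) gives $\|\nabla f\|^2\le(3/2)^2+1<4$. A step with noise $(\epsilon,0)$, where $\epsilon=\pm1$, gives

$$u^+=(1-1/n)u+h'(r)q'(u)-\epsilon,\qquad r^+=(1-\beta/4)r-\big(q(u^+)-q(u)\big).$$

Since $|h'(r)q'(u)-\epsilon|\le5/4$, we get $|u^+|\le5n/4$ and $|u^+-u|\le5/2$. Hence $|q(u^+)-q(u)|\le1$ and $|r^+|\le4/\beta$.

*Property 3.* For $\epsilon=-1$ we have $u^+\ge(1-1/n)u+3/4$. After $3n$ such steps, $u\ge3n/4-2ne^{-3}\ge n/2$.

*Property 4.* At $x/2$, the argument of $h$ is

$$\frac v2-q\Big(\frac u2\Big)=\frac r2+\frac{q(u)}4\ge\frac n{32A}-\frac2\beta.$$

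Since $\beta n=256A^2$, multiplying the right-hand side by $\beta/4$ gives $2A-\frac12\ge A$. Thus $\partial_vf(x/2)=A$, and $A^2=\beta n/256$. □

### Proof of Theorem 6.3

If $\beta\Lambda\le10^6$, use Lemma B.2 and $G_{\rm hull}\ge G_{\rm it}$.

Otherwise take $n$ as in eq. (13). Run SGD on eq. (5) from the origin, with i.i.d. noise uniform on $\{\pm(1,0)\}$. Property 2 gives $G_{\rm it}\le2$.

A period of $3n$ steps has noise $-(1,0)$ throughout with probability $8^{-n}$. Since $12n\,8^n\le e^{20n}\le T/\delta$, Lemma A.3 shows that such a period ends at some time $t\le T$ with probability greater than $\delta$. The point $x^{(t)}/2=(x^{(1)}+x^{(t)})/2$ lies in the hull. Properties 3 and 4 then give $G_{\rm hull}^2\ge\beta n/256\ge c\beta\Lambda$. □

## D PROOFS FOR SECTION 7

### Proof of Theorem 7.1

*Upper bound.* Apply Theorem 5.3 with $T=2^j$ and $\delta=2^{-j}$, so that $\Lambda\le2j$. By the Borel–Cantelli lemma, almost surely

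$$\max_{t\le2^j}\|\nabla f(x^{(t)})\|^2\le\tfrac12\log j+\mathcal O(1)$$

for all large $j$. For $2^{j-1}<t\le2^j$ we have $\log j=\log\log t+\mathcal O(1)$. This proves eq. (6).

*The example.* Use $F$ from eq. (4) on $\ell^2$, started at the origin. Draw each noise vector independently as follows. With probability $1-\rho$ it is zero. Otherwise choose an integer $n\ge7/\beta$ with probability proportional to $n^{-2}$, choose an entry of $\mathcal W_n$ uniformly, and multiply it by a uniform sign.

This law is symmetric, is supported in the unit ball, and has second moment at most $\rho$. It gives mass at least $1/2$ to zero and at least $\rho/(2n^3)$ to each entry of $\mathcal W_n$.

*There are many suitable starting times.* Fix a large $n$, and put $K=\log n$ and $T_n=\lceil\exp(n\log^2n)\rceil$. Call $t$ *good* if $F(x^{(t)})\le K$. Equation (7), applied to the pair $0,x$, gives $\|x-\nabla F(x)\|^2\le\|x\|^2-2F(x)$. Hence

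$$\mathbb E\|x^{(t+1)}\|^2\le\mathbb E\|x^{(t)}\|^2-2\,\mathbb EF(x^{(t)})+1,$$

and so $\sum_{t\le T_n}\mathbb EF(x^{(t)})\le T_n/2$. By Markov's inequality, with probability at least $1-1/K$, at least half of the times in $[T_n]$ are good.

*A trial from a good time.* Equation (1) gives $h_{\beta,a}(r)\ge a|r|-a^2/(2\beta)$. At a good time we therefore have, for $i\le n$,

$$|x_i|\le a_i\Big(2iK+\frac1{2\beta}\Big)\le3nKa_i.$$

Consider the noise pattern made of $\lceil3nK\rceil+n$ zeros followed by $\mathcal W_n$. Its length $N$ is at most $6nK$, and its probability is

$$\pi\ge2^{-N}\big(\rho/(2n^3)\big)^n=e^{-\mathcal O(n\log n)}.$$

By Lemma B.1 and Proposition 5.4, if this pattern starts at a good time, it ends with $\|\nabla F\|^2\ge\frac12\log(\beta n/7)$.

*Some trial succeeds.* Let $\sigma_1$ be the first good time, and let $\sigma_{j+1}$ be the first good time at or after $\sigma_j+N$. These are stopping times. Given the past, the pattern starts at a finite $\sigma_j$ with probability $\pi$. Put $J=\lceil T_n/(2N)\rceil$. If at least half of $[T_n]$ is good, then $\sigma_J\le T_n$. Consequently,

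$$\Pr\Big[\max_{t\le T_n+N}\|\nabla F(x^{(t)})\|^2\ge\frac12\log\frac{\beta n}7\Big]\ge1-\frac1K-(1-\pi)^J\longrightarrow1.$$

Events whose probabilities tend to one occur infinitely often almost surely. The times attaining these maxima tend to infinity, because the values do. Since $\log\log(T_n+N)\sim\log n$, we conclude that almost surely

$$\limsup_{t\to\infty}\frac{\|\nabla F(x^{(t)})\|^2}{\log\log t}\ge\frac12.\qquad\square$$

### Proof of Remark 7.1

Let $Q$ be the Hessian, so that $0\preceq Q\preceq I$. The gradients along a run with errors satisfy

$$g_t=(I-Q)^{t-1}g_1-\sum_{k=0}^{t-2}Q(I-Q)^k\zeta^{(t-1-k)}.$$

For $\lambda\in(0,1]$,

$$\sum_{k\ge0}(4k+1)\lambda^2(1-\lambda)^{2k}=\frac{4-6\lambda+3\lambda^2}{(2-\lambda)^2}\le1,$$

and the sum vanishes at $\lambda=0$. By the spectral theorem, $\sum_k(4k+1)\|Q(I-Q)^kv\|^2\le1$ for every unit vector $v$. Taking inner products with $v$ and applying Cauchy–Schwarz gives

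$$\|g_t\|\le\|g_1\|+\Big(\sum_{k=0}^{t-2}\frac{\|\zeta^{(t-1-k)}\|^2}{4k+1}\Big)^{1/2}.$$

Choose the run as in eq. (12), with $n=\lceil\Lambda\rceil$. With probability at least $1-\delta$, the sum is at most $\frac14\log\Lambda+\mathcal O(1)$ for all $t\in[T]$. The Borel–Cantelli argument above now gives the constant $1/2$. □

### Proof of Theorem 7.2

If $\beta\Lambda\le10^6$, use Lemma B.2 with $\mathcal X=[-2k,2k]$, where the projection never acts.

Otherwise take $n$ as in eq. (13), and let

$$f(u,v)=\frac12\Big(\frac u{\sqrt n}+v\sqrt{\beta/2}\Big)^2,\qquad\mathcal X=[-n,n]\times\{0\}.$$

The smoothness constant is $1/n+\beta/2\le\beta$. Start at the origin, and use noise $(\epsilon,0)$ with i.i.d. uniform signs $\epsilon$. The iterates have $v=0$ and $u^+=(1-1/n)u-\epsilon\in[-n,n]$.

After $3n$ consecutive steps with $\epsilon=-1$, we have $u\ge n-2ne^{-3}\ge n/2$. At that iterate,

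$$\|\nabla f\|^2\ge(\partial_vf)^2=\frac{\beta u^2}{2n}\ge\frac{\beta n}8\ge c\beta\Lambda.$$

As in the proof of Theorem 6.3, Lemma A.3 shows that this happens by time $T$ with probability greater than $\delta$. □
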